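# A simpler proof for a small extended formulation of the odd cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries and Perscheid gave an extended formulation with $2n^2$ variables and $4mn+2n$ inequalities for the odd cycle polytope of a simple graph with $n$ vertices and $m$ edges. Their proof works with shortest odd and even walks. We prove the same theorem by two-coloring an ordinary shortest path tree at each vertex. The argument is self-contained, needs no walks of prescribed parity, and never has to extract an odd cycle from a closed walk. It also yields a formulation of exactly half the size.

*Keywords:* Stable set, Odd cycle inequalities, Extended formulation, Shortest path tree

## 1. Introduction

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and $m$ edges. The incidence vector $x$ of any set of pairwise nonadjacent vertices, that is, of any *stable set*, satisfies

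$$x_j\ge 0 \qquad \forall\, j\in V, \tag{1}$$

$$x_j+x_k\le 1 \qquad \forall\, jk\in E, \tag{2}$$

$$\sum_{j\in C}x_j\le \frac{|C|-1}{2} \qquad \forall \text{ odd cycles } C. \tag{3}$$

These constraints define the *odd cycle polytope*

$$P^{OC}(G):=\{x\in\mathbb R^n : x \text{ satisfies (1)–(3)}\}.$$

Isolated vertices are usually excluded to keep this set bounded, but our arguments do not require that. An *extended formulation* of $P^{OC}(G)$ is a polyhedron whose projection onto the $x$-variables equals $P^{OC}(G)$.

The inequalities (3) can be separated by shortest path computations in a bipartite double cover of $G$, see Gerards and Schrijver [3] and Grötschel et al. [4]. Yannakakis [9] obtained an extended formulation of polynomial size whose additional variables represent the weights of shortest odd and even walks. Lovász and Schrijver [7] obtained another one from their lift-and-project operator, using a feasibility criterion in terms of alternating walks. De Vries and Perscheid [1] reduced the size of Yannakakis' system. Their main result [1, Theorem 4.4] says that the reduced system is still an extended formulation of $P^{OC}(G)$, and its proof again uses shortest odd and even walks.

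In Section 4 we prove this theorem with a different choice of the additional variables, which we read off from a single tree for each root. The idea adapts the textbook spanning tree proof of Kőnig's theorem [6] that graphs without odd cycles are bipartite. Closing a shortest path tree with one further edge is also a known way of finding short cycles, see Itai and Rodeh [5] and Thomassen [8]. Our contribution is to turn such a tree, with its distances cut off at $\frac12$, into a feasible point of the formulation.

## 2. Odd cycle inequalities and edge weights

As in [3, 4], we associate with $x\in\mathbb R^n$ the edge weights

$$w_{jk}:=1-x_j-x_k \qquad \forall\, jk\in E.$$

The weight of a path or cycle is the sum of the weights of its edges. Each vertex of a cycle $C$ lies on two of its edges, so $w(C)=|C|-2\sum_{j\in C}x_j$. Hence (2) and (3) say precisely that

$$w\ge 0 \quad\text{and}\quad w(C)\ge 1 \text{ for all odd cycles } C. \tag{4}$$

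## 3. Shortest path trees

Our only tool is the following standard property of shortest path trees, cf. Dijkstra [2]. We include a proof for completeness.

**Lemma 3.1.** *Let $w\ge 0$ and $i\in V$. The component of $G$ containing $i$ has a spanning tree $T$ such that $|\ell_j-\ell_k|\le w_{jk}$ for all edges $jk$ of this component, where $\ell_j$ is the weight of the $i$-$j$-path in $T$.*

*Proof.* Choose $T$, rooted at $i$, with $\sum_j\ell_j$ minimal. Suppose $\ell_j>\ell_k+w_{jk}$ for an edge $jk$. Since $w\ge0$, vertex $j$ is not on the $i$-$k$-path in $T$. Making $k$ the parent of $j$ therefore gives another spanning tree. This lowers $\ell$ at $j$ and its descendants and changes it nowhere else, a contradiction. $\square$

## 4. Extended formulations from trees

### 4.1. The formulation of de Vries and Perscheid

Let $A$ contain the two arcs $(j,k)$ and $(k,j)$ for each edge $jk\in E$. The polyhedron introduced in [1] is

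$$Q_2^{OC}(G):=\{(x,f,g)\in\mathbb R^n\times\mathbb R^{n^2}\times\mathbb R^{n^2} : (x,f,g)\text{ satisfies (1), (5)–(8)}\}$$

with

$$g_{ii}=0 \qquad \forall\, i\in V, \tag{5}$$

$$f_{ij}\le g_{ik}+1-x_k-x_j \qquad \forall\,(k,j)\in A,\ i\in V, \tag{6}$$

$$g_{ij}\le f_{ik}+1-x_k-x_j \qquad \forall\,(k,j)\in A,\ i\in V, \tag{7}$$

$$f_{ii}\ge 1 \qquad \forall\, i\in V. \tag{8}$$

Pairing (6) for the arc $(k,j)$ with (7) for the arc $(j,k)$, we can write (6) and (7) together as

$$|f_{ij}-g_{ik}|\le w_{jk} \qquad \forall\,(k,j)\in A,\ i\in V. \tag{9}$$

**Theorem 4.1** (de Vries and Perscheid [1]). *For every simple graph $G$, the projection of $Q_2^{OC}(G)$ onto the $x$-variables is $P^{OC}(G)$.*

*Proof.* Both systems contain (1). So we have to show that (4) holds if and only if (5), (8), and (9) have a solution $(f,g)$.

Assume (4). Constraints with different indices $i$ share no $f$- or $g$-variable, so fix $i\in V$ and take $T$ from Lemma 3.1. Color the vertices of $T$ properly in black and white, with $i$ white, and color all other vertices white. Put $d_j:=\min\{\ell_j,\frac12\}$ for $j$ in $T$ and $d_j:=\frac12$ otherwise. Cutting off at $\frac12$ does not increase differences, so

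$$|d_j-d_k|\le w_{jk} \qquad \forall\, jk\in E. \tag{10}$$

Define

$$(g_{ij},f_{ij}):=\begin{cases}(d_j,\ 1-d_j) & \text{if $j$ is white,}\\ (1-d_j,\ d_j) & \text{if $j$ is black.}\end{cases}$$

Then $g_{ii}=0$ and $f_{ii}=1$, and it remains to check (9) for an arc $(k,j)$.

If $j$ and $k$ have different colors, or if $d_j$ or $d_k$ equals $\frac12$, then $|f_{ij}-g_{ik}|=|d_j-d_k|$ and (10) applies. Otherwise $j$ and $k$ are equally colored vertices of $T$ with $d_j=\ell_j<\frac12$ and $d_k=\ell_k<\frac12$. The $j$-$k$-path in $T$ then has an even number of edges and weight at most $d_j+d_k$. With the edge $jk$ it forms an odd cycle, so $d_j+d_k+w_{jk}\ge1$ by (4). Thus

$$|f_{ij}-g_{ik}|=1-d_j-d_k\le w_{jk}.$$

Conversely, assume (5), (8), and (9). Then $w\ge0$ by (9). Let $C=(i,v_1,\dots,v_{2r},i)$ be an odd cycle. By (9), consecutive terms of the sequence

$$g_{ii},\ f_{iv_1},\ g_{iv_2},\ \dots,\ g_{iv_{2r}},\ f_{ii}$$

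differ by at most the weight of the corresponding edge of $C$. Hence $w(C)\ge f_{ii}-g_{ii}\ge 1$. $\square$

### 4.2. A formulation of half the size

The point constructed above satisfies $f_{ij}=1-g_{ij}$ for all $i,j\in V$. Substituting this into $Q_2^{OC}(G)$ makes (8) redundant and leaves

$$R(G):=\{(x,g)\in\mathbb R^n\times\mathbb R^{n^2} : (x,g)\text{ satisfies (1), (5), (11)}\}$$

with

$$x_j+x_k\ \le\ g_{ij}+g_{ik}\ \le\ 2-x_j-x_k \qquad \forall\, jk\in E,\ i\in V. \tag{11}$$

**Corollary 4.2.** *For every simple graph $G$, the polyhedron $R(G)$ is an extended formulation of $P^{OC}(G)$.*

*Proof.* With $f_{ij}=1-g_{ij}$, condition (9) reads $|1-g_{ij}-g_{ik}|\le 1-x_j-x_k$, which is (11). So $(x,g)\in R(G)$ if and only if $(x,\mathbf 1-g,g)\in Q_2^{OC}(G)$. The proof of Theorem 4.1 provides such a point for each $x\in P^{OC}(G)$, and shows that there is none for any other $x$. $\square$

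**Remark 4.3.** *If the constants $g_{ii}$ are not counted as variables, then $Q_2^{OC}(G)$ has $2n^2$ variables and $4mn+2n$ inequalities, whereas $R(G)$ has $n^2$ variables and $2mn+n$ inequalities.*

The system of Lovász and Schrijver [7] also bounds sums along edges from both sides and is of comparable size. We therefore present $R(G)$ as a by-product of the proof and claim no record for its size.

### 4.3. Comparison

The proof in [1] takes for $f_{ij}$ and $g_{ij}$ the weights of shortest odd and even $i$-$j$-walks. It then needs three auxiliary steps, none of which occurs above.

1. To verify (8), it uses the fact that an odd closed walk contains an odd cycle of no larger weight. In our construction $f_{ii}=1$ by definition, and each cycle used is a tree path plus one edge.
2. Large values must be assigned where no walk of the required parity exists. Our values are given by one formula and lie in $[0,1]$.
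3. The edge inequalities are recovered in a separate lemma [1, Lemma 4.3]. Here they are immediate from (9).

The summation along a cycle in the converse direction is essentially the argument of [1]. The simplification lies mainly in the construction of $(f,g)$.

A two-coloring argument is implicit in any proof of Theorem 4.1, because the theorem contains Kőnig's. Indeed, if $G$ has no odd cycle, then $x=(\frac12,\dots,\frac12)$ lies in $P^{OC}(G)$ and has $w=0$. By (5), (8), and (9), the difference $f_{ij}-g_{ij}$ is positive at $j=i$ and is multiplied by $-1$ along every edge. Its sign thus two-colors the component of $i$. For this $x$, our construction is exactly the usual spanning tree proof of that fact.

## 5. Conclusion

The extended formulation of de Vries and Perscheid can be verified with one two-colored shortest path tree per vertex, once distances are cut off at $\frac12$. The resulting point satisfies $f+g=\mathbf 1$, so a single family of additional variables and half as many inequalities already suffice. We have not tested whether this reduction also shortens solution times in practice.

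## References

[1] de Vries, S., Perscheid, B., 2021. A smaller extended formulation for the odd cycle inequalities of the stable set polytope. *Discrete Applied Mathematics* 303, 14–21. (Statement numbers refer to the preprint.)

[2] Dijkstra, E. W., 1959. A note on two problems in connexion with graphs. *Numerische Mathematik* 1, 269–271.

[3] Gerards, A. M. H., Schrijver, A., 1986. Matrices with the Edmonds–Johnson property. *Combinatorica* 6, 365–379.

[4] Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[5] Itai, A., Rodeh, M., 1978. Finding a minimum circuit in a graph. *SIAM Journal on Computing* 7, 413–423.

[6] Kőnig, D., 1916. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 453–465.

[7] Lovász, L., Schrijver, A., 1991. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization* 1, 166–190.

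[8] Thomassen, C., 1990. Embeddings of graphs with no short noncontractible cycles. *Journal of Combinatorial Theory, Series B* 48, 155–177.

[9] Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
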